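# Unbending Geometric Fabrics in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric fabrics extend classical mechanical systems in two steps: the kinetic energy becomes a Finsler energy, and a zero-work term bends its geodesics. We determine what each step adds, for smooth fabrics in dimension at least three. Call a fabric a *limit* of unbent systems if their metrics stay uniformly comparable to its own and, under every potential, their trajectories converge to its trajectories on finite horizons, in measure over initial states. We prove that a geometric fabric is a limit of Finsler systems if and only if its bending preserves phase volume, which is a single scalar equation. It is a limit of classical systems if and only if, in addition, its energy is Riemannian and its bending is even in velocity. In both cases the metrics can be made to converge uniformly, and one sequence serves every potential and damper. It follows that every reversible geometry of paths in these dimensions is locally a limit in measure of Finsler geometries. The approximating metrics vary rapidly with position, and we give no rate of convergence.

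## I. Introduction

Optimization fabrics [1] describe reactive behavior by a task-independent differential equation that a potential pushes toward a goal. Their most concrete form is the geometric fabric. A Finsler energy supplies a priority metric, which determines the response to forces. A zero-work bending term supplies the paths followed in their absence.

Bending is introduced in [1] because an unbent system derives its metric and its paths from one function, so the two cannot be chosen separately. As a statement about equations, this is clear. It leaves open which *behaviors* are out of reach, since very different equations can have nearly the same trajectories.

We answer this question for smooth fabrics in dimension $n\ge3$, with approximation understood in measure over initial states and with uniformly comparable metrics. A fabric with metric $M$ and bending term $f$ is a limit of unbent Finsler fabrics exactly when

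$$\operatorname{tr}\big(M^{-1}\partial_{\dot x}f\big)=0 .$$

A bending term has $n-1$ free components, and the obstruction has one. When it vanishes, arbitrarily small uniform changes of the metric reproduce the bending under all potentials and dampers, with no added state variables.

The same construction identifies the limits of classical systems. In particular, on a Riemannian manifold of dimension at least three, smooth metrics converging uniformly to the given one can have geodesic flows converging in measure to *any* reversible geometry that preserves the given energy and phase volume.

We first show what unbent fabrics must preserve. We then build thin layers of metric perturbation, called screens, which rearrange the momenta of trajectories crossing them. Finally, we assemble screens into a fabric.

### A. Related work: Exact and approximate realization

Geometric fabrics are developed further in [2], [3]. The former shows that bending can match any geometry of paths, and compares bent and unbent systems experimentally.

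Whether given paths are *exactly* geodesics is a form of the inverse problem of the calculus of variations [4]. In dimension at least three, generic path structures are not variational, even locally [5]. On surfaces, metrics with prescribed geodesics are built from measures on the space of paths, following Busemann [6]. Corollary VI.3 is an approximate counterpart in higher dimensions.

The closest flexibility results we know concern maps. Burago and Ivanov [7] realize small symplectic perturbations of the lens map of a simple Finsler disc by Finsler perturbations. Katok [8] showed that Hamiltonian maps can rearrange sets freely up to small measure. Plakhov [9] and Angel, Burdzy and Sheffield [10] approximate reflection laws by finely shaped mirrors, subject to volume preservation and time reversal. The same two constraints appear here, but we must produce a continuous force throughout the space from uniformly small perturbations, and it must persist under forcing. Weak random forces typically produce diffusion of velocity [11]. Torsion is known to arise as a limit of Levi-Civita connections in the different sense of converging parallel frames [12].

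Our basic mechanism adapts *phase displacement* from accelerator physics [13], in which a slowly moving trap shifts the momenta that it passes. We also use the reflection law of Finsler billiards [14] and Lax's approximation by permutations [15].

## II. Geometric fabrics and their limits

Let $\mathcal X$ be a smooth manifold without boundary, of dimension $n\ge2$, and write $v=\dot x$. HD$k$ means positively homogeneous of degree $k$ in velocity or momentum. *Even* means unchanged when that variable changes sign. Distances and volumes of states refer to any fixed smooth choice.

**Definition II.1 (Geometric fabric [1], [2]).** A *Finsler energy* is an HD2 function $\mathcal L(x,v)$, smooth for $v\ne0$, whose metric $M=\partial^2_{vv}\mathcal L$ is positive definite. It is *classical* if $M$ is independent of $v$. A *bending term* is an HD2 covector $f(x,v)$, smooth for $v\neq0$, with $v^Tf=0$. The pair $(\mathcal L,f)$ is a *geometric fabric*. It is *unbent*, or a *Finsler fabric*, if $f=0$.

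A *forcing policy* is a locally Lipschitz covector $\tau(x,v)$ that is smooth for $v\ne0$. The main example is $\tau=-\partial_x\psi-Bv$, with a smooth potential $\psi$ and damper $B$. The forced fabric is

$$M\ddot x+f_e+f=\tau,\qquad f_e=\partial_{vx}\mathcal L\,v-\partial_x\mathcal L .$$

Let $p=\partial_v\mathcal L$, $\mathcal H(x,p)=\mathcal L(x,v)$ and $F(x,p)=-f(x,v)$. Then $\partial^2_{pp}\mathcal H=M^{-1}$, and the equation becomes the locally Lipschitz system

$$\dot x=\partial_p\mathcal H,\qquad \dot p=-\partial_x\mathcal H+F+\tau . \tag{1}$$

**Definition II.2 (Compression).** The *compression* of the fabric is $\operatorname{tr}(M^{-1}\partial_vf)=-\operatorname{div}_pF$. The fabric is *incompressible* if this vanishes for all $v\ne0$. Equivalently, its unforced flow preserves $dx\,dp$.

Let $\Sigma_x=\{p:\mathcal H(x,p)=\frac12\}$. Writing $p=r\hat p$ with $\hat p\in\Sigma_x$ defines a volume form $\Omega_x$ on $\Sigma_x$ by $dp=r^{n-1}dr\,\Omega_x$. The zero-work condition makes $F$ tangent to $\Sigma_x$, and

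$$(\operatorname{div}_pF)(r\hat p)=r\,(\operatorname{div}_{\Omega_x}F)(\hat p). \tag{2}$$

In particular, the compression has mean zero on each $\Sigma_x$.

**Definition II.3 (Limits).** Finsler energies $\mathcal L_j$ *reproduce* $(\mathcal L,f)$ under $\tau$ if the following holds. Let $T,\varepsilon>0$, and let $K$ be a compact set of states $(x,v)$ whose forced fabric trajectories exist on $[0,T]$. Then, outside a subset of $K$ whose volume tends to zero, the forced trajectory of $(\mathcal L_j,0)$ exists on $[0,T]$ and stays within $\varepsilon$ of the fabric trajectory, in both position and velocity.

The fabric is a *limit* of the $\mathcal L_j$ if they reproduce it under $-\partial_x\psi$ for every smooth $\psi$, and their metrics satisfy $C^{-1}M\preceq M_j\preceq CM$ for some constant $C$.

**Theorem II.4 (Unbending).** *Let $(\mathcal L,f)$ be a geometric fabric in dimension $n\ge3$.*

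1. *It is a limit of Finsler fabrics if and only if it is incompressible.*
2. *It is a limit of unbent classical fabrics if and only if it is incompressible, $\mathcal L$ is classical, and $f$ is even.*

*If it is incompressible, a single sequence $\mathcal L_j$ reproduces it under every forcing policy and satisfies*

$$(1-1/j)M\preceq M_j\preceq(1+1/j)M. \tag{3}$$

*If also $\mathcal L$ and $f$ are even, this sequence can be taken even, and classical when $\mathcal L$ is classical.*

Section III proves necessity. Sections IV and V construct the sequence.

## III. What unbent fabrics preserve

Definition II.3 does not assume that the energies converge. The response to potentials forces them to.

**Proposition III.1 (Necessity).** *If $(\mathcal L,f)$ is a limit of the $\mathcal L_j$, then it is incompressible. If the $\mathcal L_j$ are classical, then $\mathcal L$ is classical and $f$ is even.*

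*Proof. Step 1: the energies converge.* Fix $(x_0,p_0)$ and a large $N$. Take a potential equal to $Np_0^Tx$ in a chart around $x_0$, and let $T=1/N$. For initial states $z$ within $1/N$ of $(x_0,p_0)$, equation (1) gives $\dot p=-Np_0+O(1)$, so $p(T)=O(1/N)$.

Let $z(T)$ and $z_j(T)$ be the endpoints of the two trajectories from $z$. Each system conserves its own total energy, so

$$\mathcal L_j(z)-\mathcal L(z)=\mathcal L_j(z_j(T))-\mathcal L(z(T))+\psi(x_j(T))-\psi(x(T)).$$

Since $0\le\mathcal L_j\le C\mathcal L$, the right side is $O(N^{-2})$ outside a set whose volume tends to zero. Finitely many such neighborhoods cover any compact set, and $N$ is arbitrary. Hence $\mathcal L_j\to\mathcal L$ locally in measure.

Pass to a subsequence converging almost everywhere. Convex functions converging on a dense set converge locally uniformly, and so do their gradients when all the functions and their limit are differentiable [16, Theorems 10.8, 25.7]. For almost every $x$, this applies to $\mathcal L_j(x,\cdot)$, and by homogeneity to the conjugates $\mathcal H_j(x,\cdot)$. If the $\mathcal L_j$ are quadratic, so is $\mathcal L$.

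*Step 2: volume is preserved.* Let $\mu_j=\det M_j\,dx\,dv$ and $\mu=\det M\,dx\,dv$. For continuous compactly supported $g$, dominated convergence gives

$$\int g\,d\mu_j=\int g(x,\partial_p\mathcal H_j)\,dx\,dp\longrightarrow\int g\,d\mu .$$

Let $\phi_j^t$ and $\phi^t$ be the unforced flows, with $t>0$. Take $g\ge0$ and a continuous $0\le\chi\le1$ with compact support in the domain of $\phi^t$. The measures $\mu_j$ are uniformly comparable to $\mu$, and $\phi_j^t$ preserves $\mu_j$. Discarding the exceptional initial states,

$$\int\chi\,(g\circ\phi^t)\,d\mu=\lim_j\int\chi\,(g\circ\phi^t_j)\,d\mu_j\le\lim_j\int g\,d\mu_j=\int g\,d\mu .$$

Thus $\phi^t$ nowhere contracts $\mu$, so $\operatorname{div}_pF\ge0$. Its mean on each $\Sigma_x$ is zero, so it vanishes.

*Step 3: reversibility is preserved.* Let $R(x,v)=(x,-v)$. For classical $\mathcal L_j$ we have $\phi_j^tR\phi_j^t=R$. Fix a compact set of states and a small $t$. Since $R\phi_j^t$ preserves $\mu_j$, neither $z$ nor $R\phi_j^tz$ is exceptional, outside a set of $z$ whose volume tends to zero. Hence $\phi^tR\phi^t=R$. The fabric's acceleration is therefore even. Since $M$ and $f_e$ are even, so is $f$. ∎

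**Remark III.2.** Exceptional initial states are unavoidable. Suppose (3) holds and the unforced trajectories converge uniformly over compact sets of initial states. A short geodesic $\gamma$ of $\mathcal L$ uniquely minimizes the action between its endpoints, so it is the limit of the corresponding minimizers for $\mathcal L_j$. Their initial velocities are bounded and converge along a subsequence. Thus $\gamma$ is also a fabric trajectory, which forces $f=0$.

## IV. Screens

In this section $n\ge3$ and $\mathcal H=\mathcal H(p)$ is independent of position. Let $d=n-1$. Write $x=(y,s)$ with $y\in\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and height $s\in\mathbb R$, and write $p=(\xi,p_s)$.

A *ray* is a trajectory on $\Sigma=\{\mathcal H=\frac12\}$. It is *rising* if $\partial_{p_s}\mathcal H>0$. The rising momenta form a graph $p_s=-h(\xi)$ over an open convex set $D$. The Hessian of $h$ is positive definite, and a rising ray has slope $dy/ds=\partial_\xi h$. Fix an open cube $U$ whose closure lies in $D$.

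The *flux* of a set of states over a hypersurface of positions is the integral of the normal speed against area and momentum volume. On $\Sigma$ that volume is

$$\Omega=d\xi/|\partial_{p_s}\mathcal H|. \tag{4}$$

So, for each direction of crossing, flux is area times Lebesgue measure in tangential momentum. Through a horizontal plane it is $dy\,d\xi$.

### A. Ideal screens

Choose one horizontal coordinate, say $y_1$, and write $\xi=(u,\zeta)$ with $u=\xi_1$. A smooth function $Y$ defines a *wall* $y_1=Y(s)$ mod $1$, with slope $c=Y'(s)$ and normal $\nu=dy_1-c\,ds$. The momentum tangential to the wall is

$$q=\Big(\zeta,\ \frac{p_s+cu}{\sqrt{1+c^2}}\Big)\in\mathbb R^d .$$

Let $\bar{\mathcal H}(q)=\min_k\mathcal H(p+k\nu)$. This function is HD2, and smooth in $c$ and $q\ne0$.

**Definition IV.1 (Ideal screen).** A *stage* is a horizontal slab with a wall and a *barrier* $Q(s,q)\ge0$, which is HD2 and smooth for $q\neq0$. Rays travel straight between hits on the wall. At a hit:

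- if $\bar{\mathcal H}+Q<\frac12$, the ray passes unchanged;
- if $\bar{\mathcal H}+Q>\frac12$, its momentum jumps to the other point of $\Sigma$ on the line $p+\mathbb R\nu$.

An *ideal screen* is a finite stack of stages in which reflections can only join two rising momenta over $U$. Its *strength* is the supremum of $\|\partial^2_{qq}Q\|$ over its stages.

The rule at a hit is invertible and preserves $q$, so it preserves flux. Tangencies and wall edges have zero flux. So does the threshold $\bar{\mathcal H}+Q=\frac12$, being a level set of a homogeneous function of $q$. Entering rays with infinitely many hits also have zero flux, because their successive hits form disjoint sets of equal flux and the total flux through the walls is finite. Hence almost every rising ray crosses the screen, and the crossing map preserves $dy\,d\xi$. We ignore the remaining rays.

**Definition IV.2 (Attainable maps).** A measure-preserving bijection $\Phi$ of $U$ is *attainable* if there are ideal screens with strengths tending to zero whose exit momenta $\xi_{\rm out}(y,\xi)$ converge to $\Phi(\xi)$ in measure on $\mathbb T^d\times U$.

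Attainable maps are closed under limits in measure. They are also closed under composition, by stacking screens. Indeed, the first crossing map preserves measure, so few rays enter the exceptional set of the second screen. By Lusin's theorem, the second target map is uniformly continuous off a small set.

### B. Sweeps and rearrangements

A weak barrier reflects only rays that nearly graze the wall. If the wall turns slowly, it carries these rays along. Each ray that it overtakes is reflected once and shifted backward in momentum.

**Lemma IV.3 (Cyclic shifts).** *Let $Z\subset\mathbb R^{d-1}$ be a closed cube and let $c_0<c_1$. Suppose that for each $\zeta\in Z$ there is a segment $[\alpha(\zeta),\beta(\zeta)]\times\{\zeta\}\subset U$ at whose ends $\partial_uh$ equals $c_0$ and $c_1$. Let $0<b<\min_Z(\beta-\alpha)$. Then the map that subtracts $b$ from $u$ modulo $\beta-\alpha$ on each segment, and fixes all other points, is attainable.*

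*Proof. Step 1: the barrier.* Fix $c\in[c_0,c_1]$. The momenta in $\{\mathcal H\le\frac12\}$ with tangential part $q$ form a chord, whose length we measure by the change in $u$. Write $q=r\hat q$ with $\bar{\mathcal H}(\hat q)=\frac12$. The length is concave in $r\in[0,1]$ and positive at $r=0$. At $r=1$ the chord is a single grazing momentum $\hat p$.

For small $a>0$, the length therefore equals $a$ at a unique $r=r_a(c,\hat q)$. This value solves, together with some $k$,

$$\mathcal H(r\hat p+k\nu)=\tfrac12,\qquad \int_0^1\nu^T\partial_p\mathcal H\big(r\hat p+(k+at)\nu\big)\,dt=0 .$$

At $a=0$ and $(r,k)=(1,0)$, the Jacobian in $(r,k)$ is $\operatorname{diag}(1,\nu^T\partial^2_{pp}\mathcal H\,\nu)$. Thus $r_a$ is smooth in $(a,c,\hat q)$, with $r_0=1$.

Choose a compact $Z'\subset\operatorname{int}Z$. Choose a smooth $0\le\chi_0\le1$, supported in $\operatorname{int}Z$ and equal to $1$ near $Z'$. Let $\chi(\hat p)=\chi_0(\zeta)$ at rising grazing momenta, and $\chi=0$ at the other grazing momenta. The rising grazing momenta with $\zeta\in Z$ form a compact set lying over the given segments, so $\chi$ is smooth. Set

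$$Q=\chi(\hat p)\,(r_a^{-2}-1)\,\bar{\mathcal H}(q).$$

Its strength tends to zero with $a$.

A ray can be reflected only if its chord is shorter than $a$. Both ends of the chord are then within $O(a)$ of $\hat p$. Where $\chi=1$, this condition is also sufficient. For small $a$ it follows that:

- reflections join rising momenta over $U$, with $\zeta\in Z$;
- a rising ray over $U$ with $\zeta\in Z'$ is reflected exactly when its chord is shorter than $a$.

*Step 2: one sweep.* Fix $0<\theta<\frac14$. Take a slab $0\le s\le1/\eta$ and put $\sigma=\eta s$. Use the wall slope and barrier parameter

$$c(\sigma)=c_0+(c_1-c_0)\sigma,\qquad a(\sigma)=(1-\theta\sigma)a .$$

Reflections preserve $\zeta$. Fix $\zeta\in Z'$ and drop it from the notation. The ends $u,u^*$ of a chord satisfy

$$h(u)-h(u^*)=c\,(u-u^*). \tag{5}$$

Let $A=|u-u^*|$. The reflected momenta form an interval $J(\sigma)=(l^-(\sigma),l^+(\sigma))$ of length $a(\sigma)$. For small $a$, both ends increase strictly with $\sigma$, from $\alpha+O(a)$ to $\beta+O(a)$.

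In this step, constants may depend on $a$ and $\theta$, but not on $\eta$ or the ray. Suppose a ray leaves the wall at height $s_0$ with $A\in[a/4,2a]$, is reflected at its next hit $s_1$, and hits again at $s_2$. The relative slopes $w=h'(u)-c$ and $w^*=h'(u^*)-c$ have opposite signs and are bounded away from zero. The wall has period one, so

$$s_1-s_0=1/|w|+O(\eta),\qquad s_2-s_1=1/|w^*|+O(\eta).$$

Differentiating (5) at fixed $u$ gives $\partial_c\log A=1/w^*$. Reflection preserves $A$ and exchanges $w$ with $w^*$. Therefore

$$\log\frac{A(s_2)}{A(s_0)}=\eta(c_1-c_0)\Big(\frac1{w^*|w|}+\frac1{w|w^*|}\Big)+O(\eta^2)=O(\eta^2). \tag{6}$$

For small $\eta$, we obtain three cases according to the entering value of $u$.

(a) *If $u\notin[l^-(0),l^+(1)]$, it is unchanged,* since it never lies in $J(\sigma)$.

(b) *If $A<(1-2\theta)a$ initially, the ray exits with $u\in J(1)$.* Otherwise $A$, which is continuous in $s$, would cross the band $[(1-2\theta)a,(1-\theta)a]$. Inside this band every hit is a reflection, and there are $O(1/\eta)$ hits. By (6), the total change of $A$ is $O(\eta)$, including the incomplete legs at either end. This is less than the width of the band.

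(c) *If $l^+(0)+\theta a\le u\le l^+(1)-\theta a$, then $u$ decreases by an amount between $(1-2\theta)a$ and $a$.* The end $l^+$ reaches $u$ at a value of $\sigma$ bounded away from $0$ and $1$. Let $s_0$ be the last hit before this happens, so that $A(s_0)\ge a(\eta s_0)$. The next hit is a reflection, which lowers $u$ by the stated amount. At the following hit, (6) gives

$$A(s_2)\ge a(\eta s_0)-O(\eta^2)>a(\eta s_2),$$

because $a(\eta s)$ has fallen by at least a constant times $\eta$. The momentum is now below $l^-$, which increases, so there are no further reflections.

The values of $u$ not covered by these cases have total length at most $4\theta a$.

*Step 3: many sweeps.* Stack $N$ sweeps with $a=b/N$. Each preserves measure. Among rays with $\zeta\in Z'$, those that ever fall outside (a)–(c) therefore have measure $O(N\theta a)=O(\theta)$.

Any other such ray that starts in $(l^-(0),l^+(1))$ remains there. It undergoes (b) at most once, since $b<\beta-\alpha$, and otherwise undergoes (c). Its total change modulo $\beta-\alpha$ is $-b+O(\theta+a)$. The constants here are independent of $a$ and $\theta$.

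Choose $Z\setminus Z'$ and $\theta$ small, then $a$ small, and finally $\eta$ small. ∎

**Proposition IV.4 (Rearrangement).** *Every compactly supported volume-preserving diffeomorphism of $U$ is attainable.*

*Proof.* Consider two equal cubes sharing a face, with union $[\alpha_0,\beta_0]\times Z\subset U$. Cut $Z$ into small cubes with centers $\zeta_i$. On each, apply Lemma IV.3 with

$$c_0=\partial_uh(\alpha_0,\zeta_i),\qquad c_1=\partial_uh(\beta_0,\zeta_i),\qquad b=(\beta_0-\alpha_0)/2.$$

As the mesh tends to zero, the product of these shifts converges in measure to the exchange of the two cubes. The same works in every coordinate direction.

Such exchanges generate all permutations of the dyadic subcubes of any closed cube in $U$. By Lax's theorem [15], every volume-preserving homeomorphism of a closed cube is a uniform limit of these permutations, acting by translations. ∎

### C. Smooth screens

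Given $\Phi$, define $\hat\Phi:\Sigma\to\Sigma$ to act as $\Phi$ on rising momenta over $U$, and as the identity elsewhere. In the *even case* we assume that $\mathcal H$ is even, and let $\hat\Phi$ also act on the opposite momenta by $p\mapsto-\hat\Phi^{-1}(-p)$. Let $\Delta$ be the diameter of the set of rising momenta over $U$.

**Proposition IV.5 (Smooth screens).** *Let $\Phi$ be as in Proposition IV.4, and let $\delta>0$. There are a height $\ell$ and an HD2 function $W(y,s,p)$, smooth for $p\ne0$, with the following properties.*

1. *$W$ is supported in $0<s<\ell$ and $\|\partial^2_{pp}W\|\le\delta$. In the even case, $W$ is a quadratic form in $p$.*
2. *There is a compact set $\mathcal G$ of states on $\Sigma$ entering the slab transversally, which omits flux less than $\delta$ from the two faces. Every trajectory of $\mathcal H+W$ from $\mathcal G$ leaves transversally through the opposite face. It satisfies $|p-p_{\rm in}|<\Delta+\delta$ throughout, and*
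$$|p_{\rm out}-\hat\Phi(p_{\rm in})|<\delta .$$

*Proof.* See the appendix. ∎

## V. Incompressible fabrics are limits of unbent fabrics

### A. Decomposition into eddies

**Definition V.1 (Eddy).** An *eddy* is an incompressible bending force $F_i$ with the following localization. There are a chart $x=(y,s)$, a compact box $P\times I$ of positions, and an open cube $U$ with $\bar U\subset D_x$ for all $x\in P\times I$. On $\{\mathcal H=\frac12\}$, the force is compactly supported in the set of rising momenta over $U$ with $x\in\operatorname{int}(P\times I)$. Here $D_x$ is the set $D$ for $\mathcal H(x,\cdot)$.

**Lemma V.2.** *Let $n\ge3$. Over any compact subset of $\mathcal X$, an incompressible $F$ is a finite sum of eddies with arbitrarily small cubes $U$. If $\mathcal H$ and $F$ are even, it is a finite sum of mirrored eddies $F_i(x,p)+F_i(x,-p)$.*

*Proof.* By (2), the contraction $\iota_F\Omega_x$ is a closed $(n-2)$-form on the $(n-1)$-sphere $\Sigma_x$. Since $n\ge3$, it equals $d\alpha_x$. We can choose $\alpha_x$ smoothly in $x$: identify the fibers locally with a round sphere, use Hodge theory there, and patch with a partition of unity in $x$.

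At every point of $\{\mathcal H=\frac12\}$, some coordinate can serve as a height with $\dot s>0$. Choose finitely many smooth functions $\chi_i$ with small supports that sum to one over the compact set. Define $F_i$ by $\iota_{F_i}\Omega_x=d(\chi_i\alpha_x)$, with $d$ taken along $\Sigma_x$, and extend it to be HD2. These are eddies with sum $F$.

In the even case, average this decomposition with its image under $p\mapsto-p$. ∎

### B. Construction of the energies

*Proof of Theorem II.4.* By Proposition III.1, it remains to construct the sequence for an incompressible fabric. When $\mathcal L$ and $f$ are even, we use mirrored eddies and the even case of Proposition IV.5 throughout.

Fix a smooth proper embedding $g$ of the space of states $(x,p)$ into a Euclidean space. Exhaust $\mathcal X$ by compact sets $\mathcal X_j$, and put

$$\mathcal K_j=\{x\in\mathcal X_j,\ 1/j\le\mathcal H\le j\}.$$

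Fix $j$ and write $F=\sum_iF_i$ over $\mathcal X_j$. Take the eddies so small that the excursions allowed by Proposition IV.5 for small $\delta$, scaled to energies at most $j$, change $g$ by less than $1/j$.

Let $\lambda>0$ be small. In Steps 1–3, constants in $O(\cdot)$ may depend on $j$ and the eddies, but not on $\lambda$.

*Step 1: sheets and kicks.* For eddy $i$, with height coordinate $s_i$, take the *sheets* $P_i\times\{s_i=o_i+k\lambda\}$ lying in its box, for $k\in\mathbb Z$. Their total area is $O(1/\lambda)$. Choose the offsets $o_i$ successively so that distinct sheets meet in sets of zero area. This excludes only countably many offsets each time.

Write $\dot s_i=\partial_{p_s}\mathcal H$ in the chart of eddy $i$. By (2) and (4), the $\xi$-component of $F_i/\dot s_i$, on the rising part of $\Sigma_x$, is a divergence-free vector field with compact support in $U$. Let $\Phi_x$ be its time-$\lambda$ flow. Extended homogeneously,

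$$\hat\Phi_x(p)=p+\lambda F_i(x,p)/|\dot s_i|+O(\lambda^2)\quad\text{on }\mathcal K_j . \tag{7}$$

The quotient is read as zero off the support of $F_i$. For a mirrored eddy, the rule $p\mapsto-\hat\Phi_x^{-1}(-p)$ gives (7) on falling momenta as well, because $F_i$ is even.

*Step 2: tiles.* At a point $\bar x$ of a sheet $s=\bar s$, apply Proposition IV.5 to $\mathcal H(\bar x,\cdot)$ and $\Phi_{\bar x}$, with $\delta=\lambda^2$. Consider the Hamiltonian

$$\mathcal H(x,p)+W\big(y/\epsilon,\ (s-\bar s)/\epsilon,\ p\big),$$

together with any external force of size at most $j$.

For a trajectory entering the slab in $\mathcal K_j$, put $\rho=\sqrt{2\mathcal H(\bar x,p_{\rm in})}$. Measure position in units of $\epsilon$, momentum in units of $\rho$, and time in units of $\epsilon/\rho$. As $x_{\rm in}\to\bar x$ and $\epsilon\to0$, the rescaled equations converge uniformly to those of Proposition IV.5 over bounded rescaled times.

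Call an entry *good* if its rescaled state lies in $\mathcal G$. By compactness of $\mathcal G$ and Gronwall's inequality, $\bar x$ has a neighborhood with the following property for all small $\epsilon$. A good entry there crosses the slab in time at most $\lambda^2$, changes $g$ by at most $1/j$ on the way, and exits with momentum given by the right side of (7). We take this neighborhood to have diameter at most $\lambda^2$. The remaining entries then have flux $O(\lambda^2)$ per unit area, now measured with $dp$ on $\mathcal K_j$.

Choose finitely many disjoint closed cubes in the sheets that cover all but total area $\lambda$. Require each to lie in one of these neighborhoods and to meet no other sheet. Over each cube, install the corresponding rescaled $W$, multiplied by a cutoff in $y$ supported inside the cube. Choose the cutoffs to equal one near compact sets that omit total area at most $\lambda$.

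Each perturbation lies in a *tile*, the product of its cube with a height interval of length $\epsilon\ell$. For small $\epsilon$, the tiles are disjoint and meet no other sheet. Let $\mathcal H_j$ be the resulting Hamiltonian.

The difference $\mathcal H_j-\mathcal H$ has compact support in $x$ and momentum Hessian $O(\lambda^2)$. For small $\lambda$, the conjugate $\mathcal L_j$ is therefore a Finsler energy satisfying (3). In the even case the difference is quadratic in $p$. Then $\mathcal L_j$ is even, and it is classical if $\mathcal L$ is.

Call a state of $\mathcal K_j$ *bad* if it lies over a sheet outside the cubes, or if it enters or grazes a tile other than by a good entry over one of the chosen compact sets. The area of the tiles' side faces tends to zero with $\epsilon$. So, for small $\epsilon$, within $\mathcal K_j$:

- the bad states have flux $O(\lambda)$;
- all tile entries together have flux $O(1/\lambda)$;
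- the states over tiles have volume $O(\lambda)$.

*Step 3: the kicks add up to the bending.* With $\{\cdot\}$ denoting the fractional part, set

$$g_\lambda=g+\lambda\sum_i\Big\{\frac{s_i-o_i}{\lambda}\Big\}\frac{\partial_pg\,F_i}{\dot s_i}.$$

Each quotient $\partial_pg\,F_i/\dot s_i$ is smooth for $p\ne0$ and supported over the box of its eddy. Thus $g_\lambda=g+O(\lambda)$, and $g_\lambda$ is smooth off the sheets.

Let $X_{\mathcal H}$ be the Hamiltonian vector field of $\mathcal H$. Consider a trajectory of $\mathcal H_j$ with external force $|\tau(t)|\le j$. Away from sheets and tiles,

$$\frac{d}{dt}g_\lambda=X_{\mathcal H}g+\partial_pg\,(F+\tau)+O(\lambda).$$

During a good crossing of a tile of eddy $i$, equation (7) shows that $g$ changes by $\lambda\,\partial_pg\,F_i/|\dot s_i|+O(\lambda^2)$. The $i$th fractional part jumps by $-\operatorname{sign}\dot s_i$, which cancels the leading term. No other sheet is met, and the net change of state is $O(\lambda)$ in momentum and $O(\lambda^2)$ in position. Hence $g_\lambda$ changes by $O(\lambda^2)$.

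Suppose the trajectory $z_j$ stays in $\mathcal K_j$, starts outside the tiles, meets no bad state, and enters tiles at most $\lambda^{-3/2}$ times. Summing these estimates, and allowing for one unfinished crossing, gives for $t\le j$

$$\Big|g(z_j(t))-g(z_j(0))-\int_0^t\big(X_{\mathcal H}g+\partial_pg\,(F+\tau)\big)\,dt'\Big|\le\frac1j+O(\lambda^{1/2}). \tag{8}$$

Now fix $\lambda$ so that the right side is at most $2/j$. Require also that the bad flux, the volume over tiles, and $\lambda^{3/2}$ times the total entry flux are each at most $1/j$. This defines $\mathcal L_j$ without reference to any forcing policy.

*Step 4: convergence.* Fix $\tau$, $T$ and $K$, working for now with initial states $(x,p)$. The states whose fabric trajectory meets $p=0$ by time $T$ form a closed subset of $K$. It is null, since it lies in a locally Lipschitz image of a set of dimension $n+1<2n$. Remove a neighborhood of it with arbitrarily small volume.

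The remaining fabric trajectories have a compact neighborhood $\mathcal K$ in $\{p\ne0\}$. For large $j$, we have $\mathcal K\subset\mathcal K_j$ and $T\le j$, and the force is at most $j$ on $\mathcal K$.

The forced system of $\mathcal H_j$ has divergence $\operatorname{tr}(\partial_v\tau\,\partial^2_{pp}\mathcal H_j)$. On $\mathcal K$ this is bounded by a constant $C'$ independent of $j$. For a set $\mathcal B$ of states over a hypersurface, let $N_{\mathcal B}(z)$ count the visits of $z_j$ to $\mathcal B$ before time $T$ and before leaving $\mathcal K$. The area formula, applied to the backward flow from $\mathcal B$, gives

$$\int N_{\mathcal B}(z)\,dz\le Te^{C'T}\operatorname{flux}(\mathcal B\cap\mathcal K).$$

Apply this to the bad states, and, with Markov's inequality, to the tile entries. Outside a set of initial states of volume at most $(1+2Te^{C'T})/j$, estimate (8) holds until time $T$ or until $z_j$ leaves $\mathcal K$.

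The fabric trajectory satisfies the same integral equation with zero error. Its integrand is Lipschitz on $\mathcal K$, and $\tau(x,\partial_p\mathcal H_j)\to\tau(x,\partial_p\mathcal H)$ uniformly there. By Gronwall's inequality, the nonexceptional trajectories converge uniformly to the fabric trajectories. In particular, for large $j$ they stay in $\mathcal K$ up to time $T$.

Finally, the maps $(x,v)\mapsto(x,\partial_v\mathcal L_j)$ and their inverses converge locally uniformly, with locally uniformly bounded Jacobian determinants. Applying the result to a compact neighborhood of $K$ gives the same conclusion for common initial states $(x,v)$. ∎

## VI. Consequences for behavior design

For motions that settle at a goal, the horizon can be infinite.

**Corollary VI.1 (Complete motions).** *Let $n\ge3$, let the fabric be incompressible, and let $\tau=-\partial_x\psi-Bv$ be a forcing policy with $B\succeq0$. Suppose all fabric trajectories from a compact set $K$ converge to $(x^*,0)$, where $x^*$ is a strict local minimum of $\psi$. Then the sequence of Theorem II.4 satisfies the convergence statement of Definition II.3 on $K$ with $T=\infty$.*

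*Proof.* Normalize $\psi(x^*)=0$. Take a small ball around $x^*$ and a small $\gamma>0$, with $\psi\ge0$ on the ball and $\psi\ge3\gamma$ on its boundary. The states over the ball with $\mathcal L+\psi<\gamma$ form an open set that is forward invariant for the fabric. By compactness, all fabric trajectories from $K$ lie in it at a common time $T$.

For large $j$, so do the nonexceptional trajectories of $\mathcal L_j$. They then have $\mathcal L_j+\psi<2\gamma$, and this energy cannot increase. Both trajectories stay close to $(x^*,0)$ from then on. ∎

For a general fabric, one scalar function carries all the bending that must be kept.

**Corollary VI.2 (One scalar function suffices).** *Let $n\ge3$. Give each $\Sigma_x$ a Riemannian metric with volume form $\Omega_x$, smoothly in $x$. For any geometric fabric there is a bending term $f'$, whose force on each $\Sigma_x$ is a gradient, and there are energies $\mathcal L_j$ satisfying (3), with the following property. For every forcing policy $\tau$, the trajectories of $(\mathcal L_j,0)$ under $\tau-f'$ converge to those of $(\mathcal L,f)$ under $\tau$, as in Definition II.3.*

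*Proof.* On each $\Sigma_x$, solve $\operatorname{div}\nabla\varphi=\operatorname{div}F$ with $\varphi$ of mean zero. Let $-f'$ be the HD2 extension of $\nabla\varphi$. Then $(\mathcal L,f-f')$ is incompressible. Apply Theorem II.4 to it, with the policy $\tau-f'$. ∎

If only the paths are prescribed, the energy can be chosen to remove the compression.

**Corollary VI.3 (Reversible geometries).** *Let $\ddot x+h_2(x,\dot x)=0$ be defined on an open subset of $\mathbb R^n$, $n\ge3$, with $h_2$ even, HD2 and smooth for $\dot x\ne0$. Let $C$ be a compact subset containing no entire path, such as a sufficiently small closed ball. Then, on $\operatorname{int}C$, these paths are the paths of a geometric fabric that is a limit of even Finsler fabrics.*

*Proof.* Let $X$ be the vector field on pairs $(x,e)$, $e\in S^{n-1}$, that traces the paths at unit Euclidean speed. If a compact set contains no complete integral curve of $X$, then $X\varphi=k$ has a smooth solution on it for every smooth $k$ [17, Theorem 6.4.1]. Solve $X\varphi=-\operatorname{div}X$ on $C\times S^{n-1}$. The map $e\mapsto-e$ reverses $X$, so

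$$m(x,e)=\exp\varphi(x,e)+\exp\varphi(x,-e)$$

is an even positive density preserved by $X$.

By the solution of the Minkowski problem [18], each $m(x,\cdot)$ is the reciprocal Gauss curvature, as a function of the outer normal, of a unique origin-symmetric smooth convex body. The linearized equation is elliptic and self-adjoint, with only linear functions in its kernel, so it is invertible on even functions. The body therefore depends smoothly on $x$. Take it as $\{\mathcal H(x,\cdot)\le\frac12\}$, which defines an even Finsler energy $\mathcal L$.

The outer normal of $\Sigma_x$ is $e=v/|v|$, so $\Omega_x=m\,de/|v|$. Energizing the geometry by $\mathcal L$, that is, traversing its paths at constant $\mathcal L$, gives a geometric fabric with even bending [1]. On $\{\mathcal L=\frac12\}$ its vector field is $|v|X$, which preserves $dx\,\Omega_x$. The fabric is incompressible, and Theorem II.4 applies. ∎

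## VII. Demonstration with three bending terms

Let $\mathcal L=\frac12|v|^2$ on $\mathbb R^3$, so the compression is $\operatorname{div}_vf$. Each outcome of Theorem II.4 occurs.

**A classical limit.** Take $f=v\times S(x)v$, with $S$ symmetric. This term is even and divergence-free. The fabric is a limit of Riemannian metrics converging uniformly to the Euclidean one. For constant $S$, the velocities along most of their geodesics approximately follow Euler's equations for a rigid body.

**A Finsler limit that is not a classical limit.** Take $f=|v|\,v\times b(x)$, for any smooth $b\not\equiv0$. This term is divergence-free but odd. Direction-dependent metrics are needed to reproduce it, although their dependence on direction can be arbitrarily weak.

**Essential bending.** Energizing the attractor geometry $\ddot x=-|v|^2\partial_x\varphi$ gives

$$f=|v|^2\partial_x\varphi-(v^T\partial_x\varphi)\,v,\qquad \operatorname{div}_vf=-2\,v^T\partial_x\varphi .$$

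For nonconstant $\varphi$, this fabric is not a limit of Finsler fabrics. Its unforced paths are exactly the geodesics of $e^{-2\varphi}|v|^2$. What requires bending is the combination of those paths with the Euclidean response to potentials.

## VIII. Conclusions

For smooth fabrics in dimension at least three, and limits in the sense of Definition II.3, each extension of classical mechanics in [1] has an exact content. Finsler energies add a direction-dependent response to forces and remove time reversibility. Bending adds the compression of phase volume. All other bending can be absorbed into uniformly small changes of the metric.

The construction uses very fine spatial structure, so bending remains the practical way to obtain these behaviors. We have not treated sufficiency in dimension two, or energies with discontinuous velocity switches. It also remains open how much Hölder regularity in position the convergence of the metrics can have.

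## Appendix: Proof of Proposition IV.5

By Proposition IV.4, choose an ideal screen whose strength $\kappa$ and error in measure are as small as we need. We describe how to smooth one stage, and treat all stages in the same way.

**Step 1: quadratic barriers in the even case.** Replace $Q(q)$ by

$$Q^{\rm ev}(q)=\max\{Q(q),Q(-q)\}.$$

Rising rays behave as before, and falling rays are their time reversals. The crossing map preserves flux and $\Phi^{-1}$ is uniformly continuous. Hence this screen approximates $\hat\Phi$ in measure at both faces.

For a unit vector $e\in\mathbb R^d$, write $q=(e^Tq)e+q_\perp$ and define the quadratic form

$$Q_e(q)=Q(e)(e^Tq)^2+(e^Tq)\,\partial_qQ(e)^Tq_\perp-\tfrac\kappa2|q_\perp|^2 .$$

It is smooth in $s$, has norm $O(\kappa)$, and satisfies $Q_e(e)=Q(e)$. Taylor's theorem gives $Q_e\le Q$ on the hyperplane $e^Tq=1$. By homogeneity and continuity, $Q_e\le Q^{\rm ev}$ everywhere.

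Take a dense sequence $e_i$ and write $Q_i=Q_{e_i}$. Then $\sup_iQ_i=Q^{\rm ev}$. Almost every ray has finitely many hits, none on the threshold. For large $m$, the rule

$$\text{reflect exactly when }\ \bar{\mathcal H}+\max_{i\le m}Q_i>\tfrac12 \tag{9}$$

therefore gives the same rays, outside a set of arbitrarily small flux. Put $W_i=Q_i$, regarded as functions of $(s,p)$.

**Step 2: the barrier in the general case.** Take $m=1$ and $Q_1=Q$, so that (9) is the original rule. As a function of $p$, this barrier can be singular on $\mathbb R\nu$. Let $W_1=\chi_\nu Q$, where $\chi_\nu$ is a smooth HD0 cutoff that vanishes near $\pm\nu$ and equals one near the grazing set $\{\nu^T\partial_p\mathcal H=0\}$.

These sets are disjoint away from $p=0$, because $\nu^T\partial_p\mathcal H(\pm\nu)=\pm2\mathcal H(\pm\nu)$. The cutoff can be fixed once, smoothly in $\nu/|\nu|$. Thus $\|\partial^2_{pp}W_1\|=O(\kappa)$.

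In both cases, we discard the null set of rays that meet one of the thresholds $\bar{\mathcal H}+Q_i=\frac12$.

**Step 3: thin walls.** Choose smooth bumps $b_1,\dots,b_m:\mathbb R\to[0,1]$ with disjoint supports in $(-1,1)$. Each has maximum one, and $b_i'\neq0$ wherever $0<b_i<1$. For small $\omega>0$, set

$$W=\chi_\omega(s)\sum_{k\in\mathbb Z}\sum_{i=1}^mb_i\Big(\frac{y_1-Y(s)-k}{\omega}\Big)W_i(s,p).$$

The cutoff $0\le\chi_\omega\le1$ is supported inside the stage and equals one except within $\omega$ of its faces. At most one term is nonzero at any point, so $\|\partial^2_{pp}W\|=O(\kappa)$. This gives property 1.

Consider a transversal hit in the interior of the stage, with incoming momentum $p_0$. Use the stretched coordinate $\varrho=(y_1-Y(s)-k)/\omega$ and measure time in units of $\omega$. The equations for $(x,\varrho,p)$ extend smoothly to $\omega=0$. There $x$ is constant, and

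$$\dot\varrho=\nu^T\partial_p\Big(\mathcal H+\sum_ib_i(\varrho)W_i\Big),\qquad \dot p=-\nu\sum_ib_i'(\varrho)W_i .$$

This limit system conserves $q$ and $\mathcal H+\sum_ib_iW_i=\frac12$. The momentum thus stays in a connected part of the line $p_0+\mathbb R\nu$ on which $|\mathcal H-\frac12|=O(\kappa)$. By uniform convexity, it moves by $O(\sqrt\kappa)$.

Suppose first that the momentum meets the region where $\chi_\nu\ne1$. For small $\kappa$, it then stays away from the grazing set, so $\dot\varrho$ stays away from zero. The ray passes and recovers the momentum $p_0$, as (9) prescribes.

Otherwise $W_i=Q_i(q)$ is constant along the motion. The system has one degree of freedom, with a strictly convex kinetic term and potential $V(\varrho)=\sum_ib_i(\varrho)Q_i(q)$. Its velocity vanishes exactly where $V=E$, with $E=\frac12-\bar{\mathcal H}(q)>0$.

- If every $Q_i<E$, the ray passes in finite time and exits with momentum $p_0$.
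- If some $Q_i>E$, consider the first point where $V=E$. No $Q_i$ equals $E$, so the active bump lies strictly between $0$ and $1$, and $V'\ne0$. The ray turns in finite time and exits with the other momentum in $\Sigma\cap(p_0+\mathbb R\nu)$.

The limit system therefore follows (9) in all cases, and leaves the layer $|\varrho|\le1$ transversally.

**Step 4: conclusion.** Apply continuous dependence at each of a ray's finitely many hits. As $\omega\to0$, the smooth trajectory converges to the ideal ray, apart from momentum excursions of size $O(\sqrt\kappa)$ inside the walls. The ideal ray changes momentum only among the rising momenta over $U$, or among their opposites, so it stays within $\Delta$ of $p_{\rm in}$.

For a sufficiently accurate and weak ideal screen, and then large $m$ and small $\omega$, the conclusions of property 2 hold outside a set of entries of flux less than $\delta/2$. Take $\mathcal G$ to be a compact subset of the remaining entries that omits less than a further $\delta/2$. ∎
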